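# The Optimal Convergence Rate of Safeguarded Momentum with Inexact Weight Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for back-propagation (BP) with adaptive momentum keep the momentum term below a fraction $s<1$ of the gradient step. We determine how fast training can be under this safeguard, imposed on the whole weight vector, when each update is applied with a worst-case relative error $\delta$. For convex error functions with $L$-Lipschitz gradient in high dimension, and fixed $0<\delta<s<1$, the optimal error of deterministic methods after $N$ updates has the exact order
$$4^{\log^*N}\,LR^2/N^2 .$$
Here $R$ bounds the initial distance to a minimizer and $\log^*$ is the iterated logarithm. The upper bound uses variable learning rates and a long-memory momentum term. The lower bound holds with or without the safeguard. Thus Nesterov's rate $LR^2/N^2$ is unattainable for every $\delta>0$.

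## 1. Introduction

Momentum is added to the BP algorithm to make training faster. Following [2,3], Xu and Xie [1] study a network with two hidden layers in which each neuron's momentum term is rescaled to $s$ times the length of its gradient step, with $s<1$. Their descent argument uses only this bound on the length. It therefore also tolerates small relative errors in the updates, such as arise when updates are rounded, compressed or written to analog hardware. It gives no rate, and leaves open how much acceleration is compatible with the safeguard and with such errors.

For smooth convex functions and exact updates, the optimal rate is $N^{-2}$ [4,5]. Sharp one-step analyses of directions close to the negative gradient give unaccelerated rates [6,7]. Without momentum, predetermined learning rates have optimal exponent $\log_2(1+\sqrt2)\approx1.27$ [8,9], and adaptive learning rates can do better [10]. Acceleration is sensitive to inexact gradients [11]. With compressed messages it can be recovered, up to a logarithm, by repeating the compression in every iteration [12]. Repetition is avoided in [13], in a different model where the receiver forms its own momentum combinations exactly.

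In this paper we show that the true cost of inexact updates lies strictly between a constant and a logarithm: the number of updates grows by a factor of order $2^{\log^*N}$. The safeguard costs only a further constant factor. To our knowledge, both the upper and the lower bound are new. Section 2 states the algorithm and the theorems, and Section 3 proves them.

## 2. Safeguarded Momentum Algorithm and Its Convergence

Collect the weights in $w\in\mathbb R^d$ and let $E(w)$ be the error function. At time $k$, a *method* observes $w_k$, $E(w_k)$ and $g_k=\nabla E(w_k)$, and requests an update $\Delta_k$. After $N$ updates and the observation at $w_N$, it outputs any point $\hat w$. Methods are deterministic, may know all the parameters below, and have unlimited memory and exact internal arithmetic.

We use the following assumptions.

**(A1)** $E$ is convex, $\nabla E$ is $L$-Lipschitz, and $E$ attains its minimum $E^*$ at a point $w^*$ with $\|w_0-w^*\|\le R$.

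**(A2)** The new weights are $w_{k+1}=w_k+\Delta_k+e_k$, where $e_k$ is arbitrary subject to $\|e_k\|\le\delta\|\Delta_k\|$.

**(A3)** Every request has the form $\Delta_k=-\eta_kg_k+\pi_k$, where $\eta_k\ge0$ and the momentum term satisfies $\|\pi_k\|\le s\eta_k\|g_k\|$.

**Remark 2.1.** The algorithm of [1] satisfies (A3). A nonzero request satisfies (A3) exactly when its angle $\phi$ with $-g_k$ is at most $\arcsin s$. For sufficiency, take $\eta_k\|g_k\|=\|\Delta_k\|/\cos\phi$. Unlike [1], we allow the learning rate to vary, the momentum to use the whole history, and the error to increase temporarily. We also do not impose the bound neuron by neuron.

Logarithms have base 2, and $\log^*N$ is the number of logarithms needed to bring $N$ to at most 1.

We describe the algorithm for $L=1$. In general it is applied to $E/L$. Let $0\le\delta<s<1$. Fix $\beta\in(0,s)$ so small that
$$\gamma:=\sin(\arcsin s-\arcsin\beta)>\delta,$$
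and put $\rho=1-(\gamma-\delta)^2/2$. Call a point $x$ *blocked* for a target $y$ if
$$\langle\nabla E(x),y-x\rangle\ge\beta\|\nabla E(x)\|\,\|y-x\|. \tag{1}$$

**Procedure Move$(y,h)$.** Repeat the following at most $h$ times, stopping if the current point $x$ is blocked for $y$. Among the directions within angle $\arcsin s$ of $-\nabla E(x)$, take one closest to $y-x$. Request an update of length $(\gamma-\delta)\|y-x\|$ in that direction.

Given a power of two $P\ge2$, define $1=P_0<P_1<\dots<P_J=P$ from the top down. If $P_j>256$, then $P_{j-1}$ is the least power of two that is at least $(\log P_j)^2$. Otherwise $P_{j-1}=1$ and the list ends. Put
$$m_j=\frac{P_j}{P_{j-1}},\qquad \lambda_0=\frac12,\qquad \lambda_j=\frac{m_j(m_j+1)}4\lambda_{j-1},\qquad Q_j=8P_j^3 .$$
Let $h_j$ be the least integer with
$$16Q_j^4\rho^{2h_j}\le\beta^2. \tag{2}$$

**Procedure $\mathcal A_j(y,h)$.**

1. Run Move$(y,h)$. Let $x$ be the point reached and $g=\nabla E(x)$.
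2. If $j=0$, or if $x$ is blocked for $y$ and $\beta\|y-x\|\ge\lambda_j\|g\|$, then *accept* $x$ and return $(p,v)=(x-g,\,g)$.
3. Otherwise put $m=m_j$, $a_i=i\lambda_{j-1}/2$, $A_i=a_1+\dots+a_i$, $A_0=0$ and $p_0=z_0=y$. For $i=1,\dots,m$, compute
$$y_i=\frac{A_{i-1}p_{i-1}+a_iz_{i-1}}{A_i},\qquad (p_i,v_i)=\mathcal A_{j-1}(y_i,h_j),\qquad z_i=z_{i-1}-a_iv_i .$$
Return $(p,v)=(p_m,\,(y-z_m)/A_m)$. Note that $A_m=\lambda_j$.

The algorithm computes $(p,v)=\mathcal A_J(w_0,0)$ and then runs Move$(p,h_J)$. Only Move changes the weights, so (A3) holds.

Step 3 is Nesterov's scheme [4] in the inexact proximal form of [14,15], applied recursively to itself. Move plays the role of the repeated compression in [12]. The recursion makes the moves that need many repetitions rare.

**Theorem 2.1.** Let $0\le\delta<s<1$. There is $C=C(s,\delta)$ such that, for every $N\ge1$, the algorithm with a suitable $P$ (or no updates, for small $N$) makes at most $N$ updates and satisfies (A3). Under (A1) and (A2), its last iterate $\hat w$ satisfies
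$$E(\hat w)-E^*\le C\,4^{\log^*N}\,\frac{LR^2}{N^2}. \tag{3}$$

**Theorem 2.2.** Let $0<\delta<1$. There are $c>0$ and $N_0$, depending only on $\delta$, with the following property. Let $L,R>0$, $N\ge N_0$ and $d\ge7N$. For every deterministic method, whether or not it satisfies (A3), there are a function satisfying (A1) and errors satisfying (A2) such that
$$E(\hat w)-E^*\ge c\,4^{\log^*N}\,\frac{LR^2}{N^2}. \tag{4}$$

**Theorem 2.3.** Fix $0<\delta<s<1$ and let $\kappa=L/\mu$.

(i) Consider all $\mu$-strongly convex functions with $L$-Lipschitz gradient, in all dimensions. Under (A2), the least number of updates with which a deterministic method can guarantee $E(\hat w)-E^*\le\frac14(E(w_0)-E^*)$ is
$$\Theta\big(2^{\log^*\kappa}\sqrt\kappa\big)\qquad(\kappa\to\infty),$$
with or without (A3).

(ii) Let $E$ be the squared error of a BP network of any depth with $C^2$ activation. Let $w^*$ be a local minimum with $0\prec\mu I\prec\nabla^2E(w^*)\prec LI$. Under (A2), from every start sufficiently near $w^*$, the restarted algorithm converges to $w^*$. It divides $E-E(w^*)$ by at least 4 every $O(2^{\log^*\kappa}\sqrt\kappa)$ updates.

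## 3. Proof of Theorems

By rescaling, we take $L=1$ in the proofs of Theorems 2.1 and 2.2.

### 3.1. Error estimate for the algorithm

**Lemma 3.1.** Every update in Move$(y,h)$ multiplies the distance to $y$ by at most $\rho$.

*Proof.* At an unblocked point $x$, the angle between $-\nabla E(x)$ and $y-x$ is less than $\pi/2+\arcsin\beta$. The chosen direction therefore has cosine at least $\gamma$ with $y-x$. Put $a=\gamma-\delta$. By (A2), the distance is multiplied by at most
$$\sqrt{1-2a\gamma+a^2}+\delta a\le1-a\gamma+a^2/2+\delta a=\rho. \qquad\square$$

**Lemma 3.2.** Suppose that $\mathcal A_j(y,h)$ starts at distance $r$ from $y$, ends at $x'$, and returns $(p,v)$. Let $G$ be the largest gradient norm at a point accepted during the call, including its subcalls. Then
$$\|v\|\le G,\qquad\|p-x'\|\le G,\qquad\|x'-y\|\le r+Q_jG. \tag{5}$$
Moreover, for every $u\in\mathbb R^d$,
$$E(p)+\langle v,u-y\rangle+\frac{\lambda_j}2\|v\|^2+\frac{G^2}{Q_j}\le E(u)+2\rho^{2h}r^2. \tag{6}$$

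*Proof.* We use induction on $j$. Let $x,g$ be as in Step 1, and put $r_0=\|x-y\|\le r$.

Suppose first that the call returns in Step 2. Then (5) is immediate. Smoothness and convexity give
$$E(p)+\langle g,u-y\rangle+\tfrac12\|g\|^2+\langle g,y-x\rangle\le E(u).$$
If $j\ge1$, the last inner product is at least $\lambda_j\|g\|^2$. If $j=0$ and $x$ is blocked, it is nonnegative. If $j=0$ and $x$ is unblocked, then $r_0\le\rho^hr$, so it is at least $-\|g\|^2/8-2\rho^{2h}r^2$. Each case gives (6).

Suppose now that Step 3 is used. If $x$ is unblocked, then $r_0\le\rho^hr$. If $x$ is blocked, then $r_0<\lambda_j\|g\|/\beta$. In that case the first subcall at each lower level has the same target $y$, so $x$ is accepted before any further update, and $\|g\|\le G$. In both cases,
$$r_0\le\rho^hr+\lambda_jG/\beta. \tag{7}$$

The first two claims of (5) follow by induction, since $v$ is a convex combination of the $v_i$.

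Let $x_i$ be the position after the $i$th subcall, let $x_0=x$, and put $r_i=\|x_{i-1}-y_i\|$. We have $\|z_{i-1}-y\|\le\lambda_jG$ and, for $i>1$, $\|p_{i-1}-x_{i-1}\|\le G$. Hence $y_i$ is within $(1+\lambda_j)G$ of the segment $[x_{i-1},y]$, and
$$r_i+\|y_i-y\|\le\|x_{i-1}-y\|+2(1+\lambda_j)G .$$
By induction, $\|x_i-y_i\|\le r_i+Q_{j-1}G$. Since $2\le m\le P_j$ and $\lambda_j\le P_j^2/2$, it follows that
$$\max\{r_i,\|x_i-y\|\}\le r_0+m(2+2\lambda_j+Q_{j-1})G\le r_0+Q_jG. \tag{8}$$
This completes (5).

Let $G_i$ be the value of $G$ for the $i$th subcall. Apply (6) for that subcall at $p_{i-1}$ with weight $A_{i-1}$, and at $u$ with weight $a_i$. Using $a_i^2\le\lambda_{j-1}A_i$, we obtain
$$A_iE(p_i)+\tfrac12\|u-z_i\|^2+\frac{A_iG_i^2}{Q_{j-1}}\le A_{i-1}E(p_{i-1})+a_iE(u)+\tfrac12\|u-z_{i-1}\|^2+2A_i\rho^{2h_j}r_i^2 .$$
Sum over $i$, substitute $z_m=y-\lambda_jv$, and divide by $A_m=\lambda_j$. Since $A_i/A_m\ge m^{-2}$ and $Q_j\ge2m^2Q_{j-1}$, this yields
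$$E(p)+\langle v,u-y\rangle+\frac{\lambda_j}2\|v\|^2+\frac{2G^2}{Q_j}\le E(u)+2\rho^{2h_j}\sum_ir_i^2 .$$
By (7) and (8), $r_i\le\rho^hr+2Q_jG/\beta$. By (2), the last term is therefore at most
$$4m\rho^{2h_j}\big(\rho^{2h}r^2+4Q_j^2G^2/\beta^2\big)\le\rho^{2h}r^2+G^2/Q_j .$$
This proves (6). $\square$

### 3.2. Useful lemmas

Each level of the algorithm loses a factor of about 4, because $\lambda_j\approx m_j^2\lambda_{j-1}/4$. The next lemma shows that an adversary can gain this factor whenever one coordinate stays fixed for many consecutive stages.

**Lemma 3.3.** Let $M\ge2$ be an integer and $q=M^2$. Real numbers $t_1,\dots,t_n$ are revealed one at a time. On seeing $t_r$, one can choose $q$ lines
$$L_{r,\nu}(t)=(b_{r,\nu}-1)t-c_{r,\nu},\qquad 0\le b_{r,\nu}\le M,\quad c_{r,\nu}\ge0,\quad\nu=1,\dots,q,$$
so that the numbers $V_{r,\nu}=L_{r,\nu}(t_r)-b_{r,\nu}^2$ satisfy:

(a) $L_{r',\nu'}(t_r)\le V_{r,\nu}$ whenever $(r',\nu')$ follows $(r,\nu)$ lexicographically;

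(b) $V_{r,\nu}\ge-\frac{nq}4(1+1/M)^5$.

*Proof.* We maintain a nondecreasing step function $\varphi:(0,\infty)\to(0,M]$, initially equal to $M$, whose values are only ever lowered. With a slope parameter $b$ we always use $c=\int_0^\infty(b-\varphi)_+$. Then
$$bt-c\le\int_0^t\min(b,\varphi)\qquad(t\ge0). \tag{9}$$

If $t_r\le0$, choose $b=c=0$ for all $q$ lines and keep $\varphi$. Then $V_{r,\nu}=-t_r\ge0$. Claim (a) holds because every later line has $bt_r-c\le0$.

If $t_r>0$, put
$$I(b)=\int_0^{t_r}\min(b,\varphi),\qquad\psi(b)=\int_0^{t_r}\Big(\frac1b-\frac1\varphi\Big)_+ .$$
The function $\psi$ is continuous and nonincreasing, with $\psi(0+)=\infty$ and $\psi(M)=0$. Choose $M>b_1>\dots>b_{q+1}>0$ with
$$\psi(b_\nu)=\psi_\nu:=(M+\nu-1)(1+1/M)^2 .$$
Use $b_1,\dots,b_q$ for the lines. Since $\psi(b_\nu)>0$, we have $\varphi>b_\nu$ beyond $t_r$. Hence $L_{r,\nu}(t_r)=I(b_\nu)-t_r$.

Almost everywhere, $I'(b)=-b^2\psi'(b)$, because both sides equal the length of $\{t\in(0,t_r):\varphi(t)>b\}$. Also $b\psi(b)$ is nonincreasing, so
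$$b_{\nu+1}/b_\nu\ge\psi_\nu/\psi_{\nu+1}\ge M/(M+1).$$
Therefore
$$I(b_\nu)-I(b_{\nu+1})\ge b_{\nu+1}^2(\psi_{\nu+1}-\psi_\nu)\ge b_\nu^2 .$$
Thus $V_{r,\nu}\ge I(b_{\nu+1})-t_r$, which gives (a) for $r'=r$.

Now replace $\varphi$ by $\min(\varphi,b_{q+1})$ on $(0,t_r]$. The new function is still nondecreasing, and it satisfies
$$V_{r,\nu}\ge\int_0^{t_r}(\varphi-1). \tag{10}$$
Together with (9), this gives (a) for $r'>r$.

Each replacement increases $\int_0^\infty(1/\varphi-1/M)$, initially zero, by $\psi_{q+1}=q(1+1/M)^3$. From $1-\varphi\le1/(4\varphi)$ we get
$$1-\varphi\le\frac{1/\varphi-1/M}{4(1-1/M)}\qquad(0<\varphi\le M).$$
Since $(1-1/M)^{-1}\le(1+1/M)^2$, inequality (10) gives (b). $\square$

We now build the hard function while the method runs. As in [5,16], it is a smoothed maximum of pieces that use new orthogonal directions. The additional idea is to use the update errors to make certain coordinates behave as if they were fixed, so that Lemma 3.3 applies at every level of a hierarchy.

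**Parameters.** Put $T_0=B_0=D_0=1$. For $j\ge1$, let
$$M_j=2^j,\qquad q_j=4^j,\qquad\delta_j=2^{-j}\delta,\qquad K_j=4\delta_j^{-q_jT_{j-1}},\qquad\Lambda_j=M_jK_j .$$
Choose an integer $n_j\ge2q_j^2\Lambda_j^2$ and set
$$T_j=n_jq_jT_{j-1},\qquad B_j=n_j(q_j+1)B_{j-1},\qquad D_j=\frac{n_jq_j}4(1+1/M_j)^7D_{j-1}.$$
Then $B_j,D_j\ge1$. Since $\sum_j1/M_j\le1$,
$$B_jD_j\le e^8\,4^{-j}\,T_j^2. \tag{11}$$

**Replies.** Fix $J\ge1$ and translate so that $w_0=0$. At each time $k<T_J$ we construct a convex piece $\ell_k$ and put
$$F_k=\max\{-4D_J,\ell_0,\dots,\ell_k\},\qquad p_k=\arg\min_p\Big\{F_k(p)+\tfrac12\|p-w_k\|^2\Big\}.$$
We report this minimum as the value, and $g_k=w_k-p_k\in\partial F_k(p_k)$ as the gradient.

A *new direction* at time $k$ is a unit vector orthogonal to $w_0,\dots,w_k$ and to all directions chosen before. Pieces depend only on directions already chosen. Hence
$$p_i\text{ is orthogonal to every direction chosen after time }i. \tag{12}$$

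**Blocks.** A block of level $j$ and scale $\sigma\ge0$ lasts $T_j$ consecutive times and supplies one convex function at each time. If $\sigma=0$, these functions are zero and no directions are chosen. Let $\sigma>0$.

A block of level 0 chooses a new direction $\xi$ and supplies $-\sigma\langle\xi,\cdot\rangle$.

For $j\ge1$, drop the subscript from $M_j,q_j,n_j,K_j,\Lambda_j$, and write $D=D_{j-1}$ and $\omega=\sqrt{nB_{j-1}}$. A block of level $j$ has $n$ *rounds*, each consisting of $q$ *stages* of length $T_{j-1}$. It chooses a new direction $\xi$ when it begins, and a new direction $\zeta_r$ when round $r$ begins. Define
$$t(x)=\frac{\langle\xi,x\rangle}{\sigma D\omega},\qquad z_r(x)=\frac{\langle\zeta_r,x\rangle}{\sigma D\omega}.$$
Let $t_r$ be the value of $t$ at the first iterate of round $r$, and obtain the lines $L_{r,\nu}$ from Lemma 3.3.

Stage $(r,\nu)$ runs a child block of level $j-1$ and scale $\sigma b_{r,\nu}$. When the child supplies $\ell'_k$, the parent supplies
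$$\ell_k(x)=\ell'_k(x)+\sigma^2D\Big[L_{r,\nu}(t(x))+(q+1-\nu)\Lambda|z_r(x)|-(r-1)-\frac{\nu-1}q\Big]. \tag{13}$$
The pieces of $F_k$ are those supplied by a single block of level $J$ and scale 1.

**Update errors.** For each level $j$ that has a round in progress, let $\zeta^{(j)}$ be the direction of that round. Put
$$e_k=\|\Delta_k\|\sum_j\delta_j\operatorname{sign}\big(\langle\zeta^{(j)},w_k+\Delta_k\rangle\big)\,\zeta^{(j)},\qquad\operatorname{sign}0=1. \tag{14}$$
These errors satisfy (A2).

**Lemma 3.4.** In a block of level $j\ge1$ and positive scale, every time $k$ in round $r$ satisfies
$$M\,|t(p_k)-t_r|\le\Lambda|z_r(p_k)|+1/q. \tag{15}$$

*Proof.* For a time $i$ in the round, (14) gives
$$|\langle\zeta_r,w_{i+1}\rangle|=|\langle\zeta_r,w_i+\Delta_i\rangle|+\delta_j\|\Delta_i\|\ge\delta_j\max\{\|\Delta_i\|,|\langle\zeta_r,w_i\rangle|\}.$$
Thus $\|\Delta_i\|\le\delta_j^{-(k-i)}|\langle\zeta_r,w_k\rangle|$ for $i<k$ in the round. We have $\|w_{i+1}-w_i\|\le2\|\Delta_i\|$ and $\delta_j\le1/2$, so summation gives
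$$|t(w_k)-t_r|\le K|z_r(w_k)| .$$

The directions $\xi$ and $\zeta_r$ enter $F_k$ only through the brackets (13) of this block. Hence $F_k$ is $(\sigma M/\omega)$-Lipschitz along $\xi$ and $(\sigma q\Lambda/\omega)$-Lipschitz along $\zeta_r$. Since $D\omega^2\ge n$, we get $|t(g_k)|\le M/n$ and $|z_r(g_k)|\le q\Lambda/n$. As $p_k=w_k-g_k$,
$$M|t(p_k)-t_r|\le\Lambda|z_r(p_k)|+(M^2+q\Lambda^2)/n .$$
The last term is at most $1/q$ by the choice of $n$. $\square$

**Lemma 3.5.** Whatever the method does, the functions $\ell_k$ supplied by a block of level $j$ and scale $\sigma$ satisfy:

(a) $\ell_k(p_i)\le\ell_i(p_i)$ for times $i<k$ in the block;

(b) $\ell_k(p_k)\ge-\sigma^2D_j$;

(c) there is $u$ in the span of the directions chosen by the block and its descendants, with $\|u\|^2\le B_j$, such that $\ell_k(au)\le-a\sigma$ for all $a\ge0$ and all $k$ in the block.

*Proof.* The case $\sigma=0$ is trivial, so let $\sigma>0$. At level 0, claim (a) is empty and (c) holds with $u=\xi$. Claim (b) follows from $\langle\xi,w_k\rangle=0$ and $|\langle\xi,g_k\rangle|\le\sigma$. Now let $j\ge1$, and assume the claims at level $j-1$.

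*Claim (c).* Let $u$ be $\omega\xi$ plus the vectors of the $nq$ children. These vectors are orthogonal, so $\|u\|^2\le\omega^2+nqB_{j-1}=B_j$. We have $z_r(u)=0$, $t(u)=1/(\sigma D)$ and $c_{r,\nu}\ge0$. Hence
$$\ell_k(au)\le-a\sigma b_{r,\nu}+a\sigma(b_{r,\nu}-1)=-a\sigma .$$

*Claim (b).* The child satisfies $\ell'_k(p_k)\ge-\sigma^2Db_{r,\nu}^2$. By (13), (15) and Lemma 3.3(b),
$$\frac{\ell_k(p_k)}{\sigma^2D}\ge V_{r,\nu}-n\ge-\frac{nq}4\Big[(1+1/M)^5+\frac4{M^2}\Big]\ge-\frac{nq}4(1+1/M)^7 .$$

*Claim (a).* If $i$ and $k$ lie in the same stage, their brackets in (13) coincide, and the claim follows from the child.

Otherwise let $i$ lie in stage $(r,\nu)$ and $k$ in a later stage $(r',\nu')$. By (12) and (c), $\ell'_k(p_i)=\ell'_k(0)\le0$. If $r'>r$, then also $z_{r'}(p_i)=0$. If $r'=r$, the coefficient of $|z_r|$ has decreased by at least $\Lambda$. In both cases the constant term has decreased by at least $1/q$. The slopes of the two lines differ by at most $M$. Therefore
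$$\frac{\ell_i(p_i)-\ell_k(p_i)}{\sigma^2D}\ge\big[V_{r,\nu}-L_{r',\nu'}(t_r)\big]+\Big[\Lambda|z_r(p_i)|+\frac1q-M|t(p_i)-t_r|\Big].$$
Both brackets are nonnegative, by Lemma 3.3(a) and Lemma 3.4. $\square$

### 3.3. Proof of Theorems

**Proof of Theorem 2.1.** A call $\mathcal A_j(y,h)$ makes at most $h+S_j$ updates, where $S_0=0$ and $S_j=m_j(h_j+S_{j-1})$. Hence
$$S_J=P\sum_{j=1}^J\frac{h_j}{P_{j-1}} .$$
By (2), $h_j=O(\log P_j)$, with a constant depending only on $s$ and $\delta$. We have $P_1\le256$ and, for $j\ge2$,
$$\frac{\log P_j}{P_{j-1}}\le P_{j-1}^{-1/2}\le2^{-(j-1)/2}.$$
So the whole algorithm makes at most $C_1P$ updates, with $C_1=C_1(s,\delta)\ge1$.

If $\log P_j\ge54$, then $P_{j-1}\le2(\log P_j)^2$ implies $P_{j-1}^{1/3}\le\log(P_j^{1/3})$. Each such step lowers $\log^*(P_j^{1/3})$ by at least one. There are at most 54 other steps, so $J\le\log^*P+54$. Also $\lambda_J\ge\frac12\,4^{-J}P^2$.

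Apply (6) with $y=w_0$, $r=0$ and $u=w^*$. This gives
$$E(p)-E^*+G^2/Q_J\le R\|v\|-\tfrac12\lambda_J\|v\|^2\le R^2/(2\lambda_J).$$
Let $\hat w$ be the end point of Move$(p,h_J)$. If it is blocked for $p$, convexity gives $E(\hat w)\le E(p)$. Otherwise (2), (5) and Lemma 3.1 give $\|\hat w-p\|^2\le G^2/Q_J$. Smoothness and $\|\nabla E(p)\|^2\le2(E(p)-E^*)$ then give
$$E(\hat w)-E^*\le2(E(p)-E^*)+\|\hat w-p\|^2 .$$
In both cases,
$$E(\hat w)-E^*\le R^2/\lambda_J\le2\cdot4^JR^2/P^2 .$$
Taking the largest power of two $P\le N/C_1$ proves (3). If $N<2C_1$, make no update and use $E(w_0)-E^*\le R^2/2$. $\square$

**Proof of Theorem 2.2.** First take every $n_j$ as small as allowed. Since $T_{j-1}\ge4^{j-1}$, the definitions give $\log T_j\le C_2T_{j-1}^3$, with $C_2=C_2(\delta)$. Choose $A\ge3C_2+\log A$ with $A\ge1$. Then $\log(AT_j^3)\le AT_{j-1}^3$, and hence
$$\log^*T_j\le j+\log^*A .$$
Put $N_0=T_1$. Given $N\ge N_0$, take $J$ with $T_J\le N<T_{J+1}$. Then $J\ge\log^*N-1-\log^*A$.

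Now increase $n_J$ until $N<T_J\le2N$. Write $T,B,D$ for the resulting $T_J,B_J,D_J$. These depend only on $N$ and $\delta$. By (11),
$$BD\le C_3(\delta)\,4^{-\log^*N}N^2. \tag{16}$$
Rescaling the weights and the values preserves (A2), so we may assume $L=1$ and $R^2=32D^2B$.

Run the construction of Section 3.2 against the method, using zero requests after its $N$ updates. Let $\hat w$ be its output. Choose one more new direction $\xi$, also orthogonal to $\hat w$, and define
$$F=\max\{F_{T-1},\,-D-\langle\xi,\cdot\rangle\},\qquad E(w)=\min_p\Big\{F(p)+\tfrac12\|p-w\|^2\Big\}.$$
The construction uses at most $T(1+2\sum_{j\ge1}4^{-j})+1\le4N+1$ directions. They must also be orthogonal to at most $N+1$ nonzero points, so $d\ge7N$ suffices.

As a Moreau envelope, $E$ is convex with 1-Lipschitz gradient. Lemma 3.5(a),(b) and (12) give $F(p_k)=F_k(p_k)$, while $F\ge F_k$ everywhere. So $p_k$ also attains the minimum defining $E(w_k)$. Every reported value and gradient is therefore that of the fixed function $E$.

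Take $u$ from Lemma 3.5(c) and put $w^*=4D(u+\xi)$. Then $F(w^*)=-4D=\min F$, so $w^*$ minimizes $E$. We have
$$E^*=-4D,\qquad\|w^*\|^2\le16D^2(B+1)\le R^2,\qquad E(0)\le0. \tag{17}$$
The last piece of $F$ gives $E(\hat w)\ge-D-\frac12\ge-2D$. Thus
$$E(\hat w)-E^*\ge2D=\frac{R^2}{16BD},$$
and (16) proves (4). $\square$

**Proof of Theorem 2.3.** (i) The algorithm does not use $R$, and strong convexity gives $\|w_0-w^*\|^2\le2(E(w_0)-E^*)/\mu$. By (3), it suffices to have $N^2\ge8C\kappa\,4^{\log^*N}$. For large $\kappa$, this holds for $N=\lceil\sqrt{8C\kappa}\,2^{\log^*\kappa}\rceil$, since then $N\le\kappa$.

Conversely, suppose that $N$ updates suffice. We may assume $N\ge N_0$, and we rescale so that $\mu=1/(\kappa-1)$ and $L=1+\mu$. Values and gradients of $E_\mu=E+\frac\mu2\|\cdot\|^2$ can be computed from those of $E$. So the preceding construction applies to the method run on $E_\mu$.

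If $\mu\le1/(16BD)$, then (17) and the bound on $E(\hat w)$ give
$$\min E_\mu\le-3D,\qquad E_\mu(0)\le0,\qquad E_\mu(\hat w)\ge-2D .$$
At least one third of the initial gap remains, a contradiction. Hence
$$\kappa-1<16BD\le16C_3\,4^{-\log^*N}N^2 .$$
In particular $N=\Omega(\sqrt\kappa)$, so $\log^*N\ge\log^*\kappa-O(1)$. Substituting this back gives the lower bound.

(ii) Let $H$ be the quadratic Taylor polynomial of $E$ at $w^*$. Let $\chi$ be a smooth, compactly supported function equal to 1 near 0. For small $\varepsilon>0$, the function
$$\tilde E(w)=H(w)+\chi\big((w-w^*)/\varepsilon\big)\,\big(E(w)-H(w)\big)$$
has Hessian between $\mu I$ and $LI$ everywhere, and it equals $E$ near $w^*$. Run the algorithm on $\tilde E$, restarting from the last iterate of each run. By the upper bound in (i), it converges at the stated rate. Every run starts within $\sqrt\kappa\,\|w_0-w^*\|$ of $w^*$.

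Within a run, each target is a convex combination of earlier iterates plus bounded multiples of their gradients, and Move never increases the distance to its target. So all iterates stay within a fixed multiple of $\|w_0-w^*\|$ of $w^*$. If $w_0$ is close enough to $w^*$, they remain in the region where $\tilde E=E$. $\square$

## 4. Conclusion

For smooth convex error functions in high dimension, with worst-case relative update errors $0<\delta<1$, the optimal deterministic rate is $\Theta(4^{\log^*N}LR^2/N^2)$. It is attained with a momentum term no longer than any fixed fraction $s\in(\delta,1)$ of the gradient step. The factor $4^{\log^*N}$ grows extremely slowly, so almost all of Nesterov's acceleration survives both restrictions, although the rate $N^{-2}$ itself does not.

For exact updates, Theorem 2.1 still holds, but we do not know whether the safeguard alone forces the extra factor. Randomized methods, random update errors and the neuron-by-neuron safeguard also remain open.
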